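# The Limits of Catalyst for Cocoercive Finite-Sum Minimax Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far the Catalyst-SVRE bounds of Yang, Zhang, Kiyavash and He can be improved for minimax problems with $n$ cocoercive components. We count component queries on compact domains of unrestricted dimension, for sufficiently small $\epsilon$. No randomized algorithm beats these bounds by more than logarithmic factors. This holds for strongly-convex-concave problems with condition number $\kappa\ge17$, and for nonconvex-concave problems whose components become cocoercive after primal regularization.

The randomness, however, can sometimes be removed. The deterministic strongly-convex-concave complexity is $\tilde\Theta((n+\sqrt\kappa)D\sqrt{\ell/\epsilon})$, where $\ell$ is the cocoercivity constant and $D$ is the dual diameter. Full-gradient methods have the product $n\sqrt\kappa$ in place of this sum. The bound is attained by Catalyst with a new cyclic inner solver, and it matches the randomized rate when $\kappa\ge n^2$. In the nonconvex-concave setting, deterministic algorithms necessarily lose a factor $\sqrt n$, up to logarithms.

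## 1 Introduction

Many problems in robust and adversarial learning take the form

$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\ f(x,y)=\frac1n\sum_{i=1}^nf_i(x,y).\tag{1}$$

The Catalyst framework of [1] reduces strongly-convex-concave (SC-C) and nonconvex-concave (NC-C) instances of (1) to strongly-convex-strongly-concave (SC-SC) subproblems. Its best finite-sum rates use the stochastic solver SVRE [2] and assume $\ell$-cocoercive components. With strong convexity $\mu$, dual diameter $D$ and initial primal gap $\Delta$, the rates at high accuracy are

$$\tilde O\Big(n+D\sqrt{\frac{n\ell}{\epsilon}}+\frac{\ell D}{\sqrt{\mu\epsilon}}\Big)\ \text{ for SC-C},\qquad \tilde O\Big(\frac{\sqrt n\,\ell^2D\Delta}{\epsilon^3}\Big)\ \text{ for NC-C}.$$

Cocoercivity is much stronger than smoothness, so lower bounds for smooth minimax problems do not apply. For example, the NC-C rate above is below the optimal $n^{3/4}\epsilon^{-3}$ rate for smooth components [9]. Also, the last SC-C term is $n$ times smaller than for full-gradient Catalyst, a saving obtained by random sampling. We therefore ask:

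*Can these rates be improved, and how much of their advantage requires randomness?*

**Table 1.** Component queries for cocoercive finite sums, with $\kappa=\ell/\mu\ge17$, $H=D\sqrt{\ell/\epsilon}$ and $\Lambda=\ell^2D\Delta/\epsilon^3$. The accuracy ranges are given in Theorems 3.1, 3.3 and 4.1.

| Setting | Full gradients | Deterministic | Randomized |
|---|---|---|---|
| SC-SC | $O(n\kappa\log\frac1\epsilon)$ | $\Theta((\kappa+n\sqrt\kappa)\log\frac1\epsilon)$ | $\tilde O(n+\kappa)$ [2, 18] |
| SC-C | $\tilde O(n\sqrt\kappa H)$ | $\tilde\Theta((n+\sqrt\kappa)H)$ | $\tilde\Theta(n+(\sqrt n+\sqrt\kappa)H)$ |
| NC-C | $\tilde O(n\Lambda)$ | $\tilde\Theta(n\Lambda)$ | $\tilde\Theta(\sqrt n\Lambda)$ |

Our contributions are as follows.

(i) **The rates cannot be improved.** We prove lower bounds that match both Catalyst-SVRE rates up to logarithms. They hold for all randomized algorithms that query feasible points, with no span or zero-respecting assumption.

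(ii) **The price of determinism.** We determine the deterministic complexity in all three settings. In the SC-SC and SC-C settings, a method that visits the components in a fixed cyclic order improves the full-gradient bounds by a factor of order $\min\{n,\sqrt\kappa\}$, and no deterministic method gains more, up to logarithms. In the NC-C setting, full gradients are already near-optimal among deterministic methods.

(iii) **The assumption is needed on each component.** If only the average is cocoercive, and the components are smooth and convex-concave, the deterministic SC-C gain disappears.

### 1.1 Related work

**Convex lower bounds.** Ouyang and Xu [3] proved the $\ell D/\sqrt{\mu\epsilon}$ bound for deterministic methods on bilinearly coupled problems. Han, Xie and Zhang [4] treated smooth finite sums for a restricted class of algorithms. Neither work imposes cocoercivity. Park and Ryu [6] gave tight lower bounds for a single nonexpansive or contractive map, which need not come from a saddle function.

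The terms $n$, $nH$, $\sqrt nH$ and $n\sqrt\kappa\log(1/\epsilon)$ already arise in convex minimization and are due to Woodworth and Srebro [5]. We rederive them for completeness. Our hiding lemma combines their adversary with robust chains [5, 12] and randomly assigned links [13]. Lemma 3.1 uses an inf-sup convolution in the spirit of [19].

**Nonconvex lower bounds.** The $\epsilon^{-3}$ bound for a single smooth function was established in [7, 8]. Wu et al. [9] settled smooth finite sums, and they note that their construction does not cover components that are each concave in $y$. Our class is smaller still. We borrow the insertion of dual chains between primal coordinates from [10, 11]. The idea of keeping only one such chain active also appears in [9].

**Deterministic incremental methods.** The closest methods to ours are the ring splittings of [14, 15], which pass an iterate through the operators one at a time. We are not aware of an earlier deterministic bound of order $\kappa+n\sqrt\kappa$ for cocoercive sums. Our solver uses control variates as in SVRG [16], together with a feedback term inspired by repetitive control [17].

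## 2 Preliminaries

The sets $\mathcal X,\mathcal Y$ are compact and convex, $\mathcal Z=\mathcal X\times\mathcal Y$, and $\operatorname{diam}\mathcal Y\le D$. We write $z=(x,y)$, and $\mathcal P_{\mathcal Z}$ is the Euclidean projection. The *operator* of $f$ is $F=(F^x,F^y)=(\nabla_xf,-\nabla_yf)$, and $F_i$ is that of $f_i$. The notation $\tilde O$ hides logarithms of the problem parameters, including $\operatorname{diam}\mathcal Z$. The letter $c$ denotes a sufficiently small absolute constant.

**Definition 2.1.** A function $f$ is *$\ell$-cocoercive* if
$$\|F(z)-F(z')\|^2\le\ell\,\langle F(z)-F(z'),z-z'\rangle\qquad\text{for all }z,z'\in\mathcal Z.$$
It is *$\ell$-weakly cocoercive* if $f+\frac\ell2\|x\|^2$ is $2\ell$-cocoercive, or equivalently
$$\|F(z)-F(z')\|^2\le\ell^2\|x-x'\|^2+2\ell\,\langle F^y(z)-F^y(z'),y-y'\rangle.\tag{2}$$

These conditions say, respectively, that $F(z)-\frac\ell2z$ is $\frac\ell2$-Lipschitz and that $F(z)-\ell(0,y)$ is $\ell$-Lipschitz. Hence both constants may be increased, and they add under sums. For functions of disjoint sets of coordinates, the maximum of the constants suffices. A cocoercive function is convex-concave. An $\ell$-weakly cocoercive function is $2\ell$-smooth and concave in $y$.

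**Oracle.** A query $(i,z)$ with $z\in\mathcal Z$ returns $f_i(z)$ and $\nabla f_i(z)$. An algorithm knows the domain and the class parameters, has a fixed query budget, and outputs a feasible point. A randomized algorithm must succeed with probability at least $2/3$ on every instance. Complexities are worst-case over domains and dimensions.

**Chains.** Consider finitely many coordinates, each primal or dual, partitioned into layers $1,\dots,N$. For $\delta>0$, let $U_r$ be the set of points whose coordinates in layers beyond $r$ all have absolute value less than $\delta$.

**Definition 2.2.** Functions $h_1,\dots,h_N$ of class $C^1$, called *links*, form a *$\delta$-chain* if the following hold on $U_r$ for each $0\le r<N$:

- $h_j=0$ for $j>r+1$;
- for $j\le r+1$, the link $h_j$ does not depend on the layers beyond $\max\{j,r\}$.

A *realization* of the chain places its coordinates at distinct positions of $(x,y)\in\mathbb R^d\times\mathbb R^d$, respecting their types, and sets
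$$f_i=h_0+\sum_{j=1}^NW_{ij}h_j,\qquad W_{ij}\ge0,\qquad\frac1n\sum_{i=1}^nW_{ij}=1.$$
Here $h_0$ is a known function that does not depend on the placement. The average is always $f=h_0+\sum_jh_j$.

**Lemma 2.1.** *Fix a $\delta$-chain, a budget $Q$, and domains $\mathcal Z_d\subset\mathbb R^{2d}$ on which $\|z\|\le R$, with $R$ independent of $d$. For all large $d$:*

*(a) If $Q\le nN/2$, every deterministic algorithm outputs a point of $U_{N-1}$ on some realization with all $W_{ij}\le2$.*

*(b) Let $1\le K\le N$, $J\subseteq\{1,\dots,K\}$ and $Q<\max\{K,n|J|/16\}$. Every randomized algorithm outputs a point of $U_{K-1}$ with probability greater than $1/3$ on some realization with $W_{ij}\le n$ for $j\in J$ and $W_{ij}=1$ for $j\notin J$.*

## 3 Strongly-Convex-Concave Minimax Optimization

**Assumption 1.** Each $f_i$ is $\ell$-cocoercive, and the average $f(\cdot,y)$ is $\mu$-strongly convex for every $y\in\mathcal Y$, where $0<\mu\le\ell$.

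The goal is a point with $\operatorname{gap}_f(x,y):=\max_{y'\in\mathcal Y}f(x,y')-\min_{x'\in\mathcal X}f(x',y)\le\epsilon$. Recall that $\kappa=\ell/\mu$ and $H=D\sqrt{\ell/\epsilon}$.

### 3.1 Lower bounds

The term $\sqrt\kappa H=\ell D/\sqrt{\mu\epsilon}$ requires a cocoercive instance that is as hard as a bilinear one. Put $a_j=x_j+y_j$, $b_j=x_j-y_j$ and $a_0=2$, and define
$$\phi_N(x,y)=\frac12b_1^2+\sum_{j=1}^Nb_j(a_j-a_{j-1}).$$
Small perturbations of a query expose all the coordinates of this quadratic. To hide them while keeping cocoercivity, we let each player move within a box whose sides grow along the chain:
$$\hat\phi_N(x,y)=\min_{x'\in x+E}\ \max_{y'\in y+E}\ \phi_N(x',y'),\qquad E=\prod_{j=1}^N[-2j\delta,2j\delta].$$

**Lemma 3.1.** *The functions $\phi_N$ and $\hat\phi_N$ are $C^1$ and $4$-cocoercive on $\mathbb R^{2N}$. With layers $(x_j,y_j)$ and $\hat\phi_0=0$, the links $\hat\phi_j-\hat\phi_{j-1}$ form a $\delta$-chain.*

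**Theorem 3.1.** *Let $\kappa\ge17$ and $\epsilon\le c\mu D^2$. Under Assumption 1, finding a point with gap at most $\epsilon$ requires*

*(a) $\Omega((n+\sqrt\kappa)H)$ queries for deterministic algorithms;*

*(b) $\Omega(n+(\sqrt n+\sqrt\kappa)H)$ queries for randomized algorithms.*

*Both bounds hold with $\mathcal X$ and $\mathcal Y$ Euclidean balls of diameter $D$.*

The sum $n+\sqrt\kappa$ in (a) becomes a product under a weaker assumption.

**Proposition 3.1.** *In Theorem 3.1, replace cocoercivity of the components by the requirement that $f$ is $\ell$-cocoercive and each $f_i$ is $\ell$-smooth and convex-concave. Then deterministic algorithms need $\Omega(n\sqrt\kappa H)$ queries.*

### 3.2 A matching deterministic algorithm

Under Assumption 1, the sum is the correct answer. In a fixed cyclic order, the error of the control variates is a periodic signal with mean zero. Its total effect depends only on how much the average iterate differs from one component to another. Algorithm 1 tracks these differences and feeds them back.

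> **Algorithm 1** (one epoch of the cyclic solver)
>
> **Input:** $w\in\mathcal Z$ and vectors $s=(s_1,\dots,s_n)$ with mean $\bar s$.
>
> Set $m=\lceil48(\kappa/n+\sqrt\kappa)\rceil$, $\beta=\sqrt{\ell\mu}$, $\beta'=\frac\beta2(1-\frac1n)$, $z_0=w$ and $A_1=\dots=A_n=0$. Let $\bar A$ denote the current mean of the $A_i$.
>
> **For** $t=1,\dots,mn$, with $i=i_t=1+((t-1)\bmod n)$:
>
> 1. Query $g_t=F_i(z_{t-1})$.
> 2. Set $\displaystyle z_t=\mathcal P_{\mathcal Z}\Big(\frac{\ell z_{t-1}+\beta'w-(g_t-s_i+\bar s)-\beta(A_i-\bar A)}{\ell+\beta'}\Big)$.
> 3. Update $A_i\leftarrow A_i+z_t-w$.
>
> **Output:** $w^+=\frac1{mn}\sum_tz_t$ and $s_i^+=\frac1m\sum_{t:\,i_t=i}g_t$.

**Theorem 3.2.** *Let each $f_i$ be $\ell$-cocoercive, and let $f$ be $\mu$-strongly convex in $x$ and $\mu$-strongly concave in $y$, with saddle point $z^*$. Define*
$$\Psi(w,s)=\mu\|w-z^*\|^2+\frac1{\ell n}\sum_{i=1}^n\|s_i-F_i(z^*)\|^2.$$
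*Algorithm 1 makes at most $49(\kappa+n\sqrt\kappa)$ queries and gives $\Psi(w^+,s^+)\le\frac12\Psi(w,s)$. In particular, $k$ epochs started from $w_0$ and $s_i=F_i(w_0)$ give*
$$\|w_k-z^*\|^2\le2^{-k}(1+\kappa)\|w_0-z^*\|^2.$$

This is the type of linear rate that Catalyst requires of an inner solver. It is optimal up to a constant factor.

**Theorem 3.3.** *In the setting of Theorem 3.2, let $\kappa\ge17$ and $\epsilon\le c\kappa^{-4}$. The deterministic complexity of finding $z$ with $\|z-z^*\|^2\le\epsilon\|w_0-z^*\|^2$ is $\Theta((\kappa+n\sqrt\kappa)\log(1/\epsilon))$.*

**Corollary 3.1.** *Under Assumption 1 and for $\epsilon\le\mu D^2$, Catalyst with Algorithm 1 deterministically reaches gap $\epsilon$ in $\tilde O((n+\sqrt\kappa)H)$ queries. With a randomized inner solver, $\tilde O(n+(\sqrt n+\sqrt\kappa)H)$ queries suffice, as in [1].*

Thus both parts of Theorem 3.1 are tight up to logarithms. In its range, when also $H\ge\sqrt n$, the ratio of deterministic to randomized complexity is
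$$\tilde\Theta\Big(\frac{n+\sqrt\kappa}{\sqrt n+\sqrt\kappa}\Big).$$
It falls from $\sqrt n$ when $\kappa\le n$ to $1$ when $\kappa\ge n^2$.

**Remark.** The upper bounds of this section also hold with the mean $\bar\ell$ of known, unequal constants $\ell_i$. Let $k_i=\max\{1,\lceil\ell_i/\bar\ell\rceil\}$ and $n'=\sum_ik_i\le2n$. Replace $f_i$ by $k_i$ copies of $\frac{n'}{nk_i}f_i$. The average is unchanged, and every copy is $2\bar\ell$-cocoercive.

## 4 Nonconvex-Concave Minimax Optimization

Literal cocoercivity would force convexity in $x$. The SVRE bound in [1, Corollary 4.3] uses cocoercivity only after the primal proximal term has been added, so we assume that property. Let $g(x)=\max_{y\in\mathcal Y}f(x,y)$.

**Assumption 2.** Each $f_i$ is $\ell$-smooth and $\ell$-weakly cocoercive, $0\in\mathcal X$, and $g(0)-\min_{\mathcal X}g\le\Delta$.

Let $\hat x=\arg\min_{u\in\mathcal X}\{g(u)+\ell\|u-x\|^2\}$. We call $x$ *$\epsilon$-stationary* if $2\ell\|x-\hat x\|\le\epsilon$. The left side is the gradient norm of the Moreau envelope used in [1].

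**Theorem 4.1.** *Let $\epsilon^2\le c\ell\Delta$. Under Assumption 2, finding an $\epsilon$-stationary point requires*

*(a) $\Omega(n\,\ell^2D\Delta/\epsilon^3)$ queries for deterministic algorithms, if $\epsilon\le c\ell D$;*

*(b) $\Omega(\sqrt n\,\ell^2D\Delta/\epsilon^3)$ queries for randomized algorithms, if $\epsilon\le c\ell D/\sqrt n$.*

In the hard instance, the dual variable enters only through squared hinges, which gives weak cocoercivity. The primal domain is a polytope, and the dual domain is the nonnegative part of a ball.

**Corollary 4.1.** *In the stated ranges, both bounds of Theorem 4.1 are attained up to logarithmic factors by the proximal Catalyst scheme of [1].*

## 5 Conclusion

At high accuracy, the cocoercive rates of [1] are optimal up to logarithms. Their randomness can be removed at no polynomial cost for SC-C problems with $\kappa\ge n^2$, whereas it is worth a factor $\sqrt n$ for NC-C problems.

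We have not determined the logarithmic factors in the SC-C and NC-C settings, or the randomized NC-C complexity for $\epsilon>c\ell D/\sqrt n$. Algorithm 1 stores $O(n)$ vectors, and we do not know whether a deterministic method can match it with a constant number.

# Appendix

We write $[t]=\frac12(t-2\delta)_+^2$. The *$(\lambda,\sigma)$-rescaling* of an instance replaces $f_i$ by $\lambda\sigma^2f_i(\cdot/\sigma)$ and $\mathcal Z$ by $\sigma\mathcal Z$. It multiplies all curvature constants by $\lambda$, function gaps by $\lambda\sigma^2$, and the stationarity measure by $\lambda\sigma$. Query counts are unchanged.

## A Proofs for Section 2

### Proof of Lemma 2.1

Let $M$ be the number of chain coordinates. Call a coordinate *large* if its absolute value is at least $\delta$. A feasible point has at most $R^2/\delta^2$ large coordinates.

Given $r<N$ and $i$, put $r'=r+1$ if $W_{i,r+1}>0$, and $r'=r$ otherwise. Let $z^{\le r'}$ be $z$ with the layers beyond $r'$ set to zero. By Definition 2.2,
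$$f_i(z)=h_0(z)+\sum_{j\le r'}W_{ij}h_j(z^{\le r'})\qquad\text{for }z\in U_r.\tag{3}$$
Since $U_r$ is open, the gradients agree too. The right side uses the positions of the first $r'$ layers only.

**Deterministic setting.** Divide the queries into phases $r=0,1,\dots$, each of length $\lfloor n/2\rfloor+1$. In phase $r$, answer the first $\lfloor n/2\rfloor$ queries by (3) with $W_{i,r+1}=0$. At the last query of the phase:

1. Give link $r+1$ weight $n/\lceil n/2\rceil\le2$ on $\lceil n/2\rceil$ indices not used earlier in the phase, and weight zero elsewhere.
2. Place layer $r+1$ at free positions that have not been large in any query, including the current one.
3. Answer by (3).

As $Q\le nN/2$, fewer than $N$ phases are completed. Complete the weights in the same way. Place the remaining layers at free positions that are large in no query and not large in the output. This is possible when $d\ge M+(Q+1)R^2/\delta^2$.

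In the resulting realization, every query of phase $r$ lies in $U_r$, so all answers were correct. The output lies in $U_{N-1}$.

**Randomized setting.** Fix the algorithm's random seed and choose the placement uniformly. Independently, give each link $j\in J$ weight $n$ on one uniformly random index, its *owner*.

Consider an ideal run with a state $r$, initially $0$. It answers each query by the right side of (3) and moves to state $r'$. Stop it if the state reaches $K$.

Given the weights and the positions of the first $r$ layers, the other positions remain uniform among the free ones. Hence the next query, or the output, lies outside $U_r$ with probability at most $MR^2/(\delta^2(d-M))$. For large $d$, the probability that this ever happens is at most $1/20$. Outside that event, the real and ideal runs agree.

If $Q<K$, the state never reaches $K$. Suppose instead that $Q<n|J|/16$. Call $j\in J$ *fast* if the run enters state $j-1$ and leaves it within $n/2$ queries. The owner of $j$ is independent of the history on entry, and the indices tried until it is found form a sequence determined by that history. So $j$ is fast with probability at most $1/2$.

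Reaching state $K$ within the budget requires more than $7|J|/8$ fast links. By Markov's inequality, this has probability at most $4/7$.

In both cases the output lies in $U_{K-1}$ with probability at least $3/7-1/20>1/3$. Averaging over the seed gives a fixed realization with this property. □

## B Proofs for Section 3

### Proof of Lemma 3.1

**The quadratic.** With $b_{N+1}=0$, let
$$P_j=\frac{\partial\phi_N}{\partial a_j}=b_j-b_{j+1},\qquad Q_j=\frac{\partial\phi_N}{\partial b_j}=a_j-a_{j-1}+\mathbf 1_{\{j=1\}}b_1.$$
The operator of $\phi_N$ is $G=(P+Q,Q-P)$. It is affine, so it suffices to check cocoercivity for its linear part, in which $Q_1=a_1+b_1$. For the linear part, summation by parts gives
$$\langle G,z\rangle=\langle P,b\rangle+\langle Q,a\rangle=\tfrac12(\|P\|^2+b_1^2)+\tfrac12(\|Q\|^2+a_N^2-b_1^2)\ge\tfrac14\|G\|^2.$$
Thus $\phi_N$ is $4$-cocoercive, and in particular convex-concave.

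**Cocoercivity of $\hat\phi_N$.** Let $z'$ be a saddle point of $\phi_N$ on the box $z+E\times E$. Equivalently, $z'$ is in the box and
$$\langle G(z'),v-z'\rangle\ge0\qquad\text{for all }v\in z+E\times E.\tag{4}$$
Let $\tilde z'$ correspond in the same way to another point $\tilde z$. Use $v=z+\tilde z'-\tilde z$ in (4) and add the symmetric inequality. This yields
$$\langle G(z')-G(\tilde z'),z-\tilde z\rangle\ge\langle G(z')-G(\tilde z'),z'-\tilde z'\rangle\ge\tfrac14\|G(z')-G(\tilde z')\|^2.$$
So $\hat G(z):=G(z')$ is well defined, continuous, and satisfies the cocoercivity inequality with constant $4$.

For any $\tilde x$, convexity and (4) give
$$\hat\phi_N(\tilde x,y)\ge\min_{e\in E}\phi_N(\tilde x+e,y')\ge\hat\phi_N(x,y)+\langle\nabla_x\phi_N(z'),\tilde x-x\rangle.$$
Thus $\hat G^x$ is a continuous selection of subgradients of $\hat\phi_N(\cdot,y)$, and therefore its gradient. The same argument applies in $y$. Hence $\hat\phi_N$ is $C^1$ with operator $\hat G$.

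**The chain property.** Link $j$ depends only on the first $j$ layers. It remains to show that $\hat\phi_j=\hat\phi_{r+1}$ on $U_r$ for $j>r+1$.

Let $z\in U_r$, and let $z'$ be a saddle point defining $\hat\phi_{r+1}(z)$. Then $|a'_{r+1}|/2\le\delta+2(r+1)\delta$. Extend $z'$ by
$$x'_k=y'_k=a'_{r+1}/2\qquad(r+1<k\le j).$$
Each new coordinate is within $2(r+2)\delta\le2k\delta$ of the corresponding coordinate of $z$, so the extension lies in the box.

The new layers have $b'_k=0$ and $a'_k=a'_{r+1}$. Therefore the value and the old partial derivatives are unchanged, and the new partial derivatives vanish. By (4), the extension is a saddle point defining $\hat\phi_j(z)$, with the same value. □

### Proof of Theorem 3.1

It suffices to prove each term separately. All balls are centered at the origin.

**The term $\sqrt\kappa H$.** Put
$$\nu=17/\kappa\le1,\qquad K=\lfloor\sqrt\kappa H/100\rfloor,\qquad N=2K,\qquad t=\nu K.$$
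Since $\sqrt\kappa H=\kappa\sqrt{\mu D^2/\epsilon}$, small $c$ ensures $K\ge\kappa$, and so $t\ge8$. Use the chain of Lemma 3.1 with all weights $1$ and $h_0=\frac\nu2\|x\|^2$. Both domains are balls of radius $t\sqrt N$.

With the conventions $x_0=2-x_1$ and $x_{N+1}=y_{N+1}=0$, expansion gives
$$\phi_N=x_1^2-2x_1+\frac12\sum_{j=1}^N(x_j-x_{j+1})^2-\frac12\sum_{j=1}^N(y_j-y_{j+1})^2+\sum_{j=1}^Ny_j(x_{j-1}-x_{j+1}).\tag{5}$$
Let $\mathbf 1$ have ones at the chain positions and zeros elsewhere. Then $h_0(\mathbf 1)=t$, and for every $y$,
$$\phi_N(\mathbf 1,y)\le-\tfrac12+y_N-\tfrac12y_N^2\le0.$$

Now suppose that $x_j=0$ for $j\ge K$, and take the feasible point $y^\circ_j=t\min\{1,(2K-j)/K\}$. The last sum in (5) telescopes to $2t$, so
$$\phi_N(x,y^\circ)\ge-1-\frac{t^2}{2K}+2t\ge\frac32t-1.$$

As $\delta\to0$, $\hat\phi_N\to\phi_N$ uniformly on bounded sets. By uniform continuity, we can fix $\delta$, independently of $d$, so that every feasible $(x,y)\in U_{K-1}$ satisfies
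$$\operatorname{gap}_f(x,y)\ge f(x,y^\circ)-f(\mathbf 1,y)\ge\frac t2-2\ge\frac t4.\tag{6}$$

Rescale with $\lambda=\ell/17$ and $\sigma=D/(2t\sqrt N)$. Assumption 1 holds because $\lambda(4+\nu)\le\ell$ and $\lambda\nu=\mu$. The gap in (6) becomes at least
$$\frac{\lambda\sigma^2t}{4}=\frac{\ell^2D^2}{9248\,\mu K^2}>\epsilon.$$
By Lemma 2.1(b) with $J=\emptyset$, every algorithm, randomized or not, needs at least $K$ queries.

**The terms $nH$ and $\sqrt nH$.** Following [5], use dual layers $y_1,\dots,y_N$ and the chain
$$h_j=-[y_{j-1}-y_j],\qquad y_0=1,\qquad\delta\le\frac1{6N}.\tag{7}$$
Both domains are balls of radius $\sqrt N$. Each link is $2$-cocoercive, and links of equal parity use disjoint coordinates. So any combination with weights in $[0,W]$ is $4W$-cocoercive.

Put $\lambda=\ell/(4W)$ and $h_0=\frac\mu{2\lambda}\|x\|^2$. On $U_{N-1}$, Cauchy–Schwarz gives
$$\operatorname{gap}_f(x,y)\ge f(x,\mathbf 1)-f(0,y)\ge\sum_{j=1}^N[y_{j-1}-y_j]\ge\frac{(1-y_N-2N\delta)^2}{2N}\ge\frac1{8N}.$$
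After rescaling with $\sigma=D/(2\sqrt N)$, Assumption 1 holds and the gap is at least $\ell D^2/(128WN^2)$. This exceeds $\epsilon$ for $N=\lfloor H/(12\sqrt W)\rfloor$, provided $N\ge1$.

For $W=2$ we have $N\ge1$, and Lemma 2.1(a) gives $\Omega(nH)$. For $W=n$ and $N\ge1$, Lemma 2.1(b) with $K=N$ and $J=\{1,\dots,N\}$ gives $\Omega(\sqrt nH)$. If instead $N=0$, then $\sqrt nH<12n$, and the next bound suffices.

**The term $n$.** Use balls of diameter $D$, $h_0=\frac\mu2\|x\|^2$, $\delta=D/4$, and the single link $h_1=8\epsilon y_1/D$. A linear link does not affect cocoercivity, whatever its weight. Every feasible point of $U_0$ has gap at least $2\epsilon$. Apply Lemma 2.1(b) with $K=1$ and $J=\{1\}$. □

### Proof of Proposition 3.1

Keep $\nu,K,N,t,h_0$ and the domains from the first part of the previous proof. By (5), $\phi_N=\sum_{j=1}^Nh_j$, where $h_1=x_1^2-2x_1+y_1(2-x_1)$ and, for $j\ge2$,
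$$h_j=\tfrac12(x_j-x_{j-1})^2-\tfrac12(y_j-y_{j-1})^2+y_jx_{j-1}-x_jy_{j-1}+\tfrac12\mathbf 1_{\{j=N\}}(x_N^2-y_N^2).$$
Each $h_j$ is convex-concave and $4$-smooth. With weights in $[0,2]$, splitting by parity shows that each $f_i$ is $17$-smooth. The average is $5$-cocoercive by Lemma 3.1.

Run the adversary of Lemma 2.1(a), but realize the chain coordinates as inner products with orthonormal vectors. Choose each new vector orthogonal to the relevant block of all queries so far. Choose those left at the end orthogonal to the output as well.

In phase $r$, all layers beyond $r$ then vanish at every query. A link $j>r+1$ is a homogeneous quadratic in these layers, so its value and gradient vanish. Hence the adversary can answer consistently using only the directions already chosen.

After at most $nK/2$ queries, the output has $x_j=0$ for $j\ge K$. Inequality (6) and the same rescaling complete the proof. □

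### Proof of Theorem 3.2

Write $\mathbf F(u)=(F_1(u),\dots,F_n(u))$, $\|s\|_n^2=\frac1n\sum_i\|s_i\|^2$ and $e_t=z_t-w$. Define
$$k(t,t')=\mathbf 1_{\{i_t=i_{t'}\}}-\frac1n,\qquad q_t=\beta\Big(\sum_{t'<t}k(t,t')e_{t'}+\frac12k(t,t)e_t\Big).$$
In terms of the quantities in step 2 of the algorithm, $q_t=\beta(A_{i_t}-\bar A)+\beta'e_t$.

**One step.** Fix any $u\in\mathcal Z$ and write $i=i_t$. The optimality condition of the projection gives
$$\langle g_t-s_i+\bar s+q_t,z_t-u\rangle\le\frac\ell2\big(\|z_{t-1}-u\|^2-\|z_t-u\|^2-\|z_t-z_{t-1}\|^2\big).$$
Cocoercivity of $f_i$ and Young's inequality give
$$\langle g_t-F_i(u),z_t-u\rangle\ge\frac1{2\ell}\|g_t-F_i(u)\|^2-\frac\ell2\|z_t-z_{t-1}\|^2.$$

Let $\xi_i=F_i(u)-s_i-(F(u)-\bar s)$, so that $\sum_i\xi_i=0$ and $\|\xi\|_n\le\|s-\mathbf F(u)\|_n$. Combine the two inequalities, sum over $t$, and apply Jensen's inequality to $s^+$:
$$mn\Big(\langle F(u),w^+-u\rangle+\frac1{2\ell}\|s^+-\mathbf F(u)\|_n^2\Big)+\mathcal E\le\frac\ell2\|w-u\|^2,\tag{8}$$
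where $\mathcal E=\sum_t\langle\xi_{i_t}+q_t,\ e_t+w-u\rangle$.

**The feedback term.** Let $B_i=A_i-\bar A$ at the end of the epoch. Because the $\xi_i$ sum to zero,
$$\sum_t\langle\xi_{i_t},e_t+w-u\rangle=\sum_i\langle\xi_i,B_i\rangle.$$
By symmetry of $k$,
$$\sum_t\langle q_t,e_t\rangle=\frac\beta2\sum_{t,t'}k(t,t')\langle e_t,e_{t'}\rangle=\frac\beta2\sum_i\|B_i\|^2.$$

The sum of $k(\cdot,t')$ over a complete pass is zero. So if $i_{t'}=i$, the coefficient of $\beta e_{t'}$ in $\sum_tq_t$ is
$$\gamma_i=\frac12\Big(1-\frac1n\Big)-\frac{n-i}n=\frac{2i-n-1}{2n}.$$
These numbers satisfy $\sum_i\gamma_i=0$ and $\sum_i\gamma_i^2\le n/12$. Thus $\sum_tq_t=\beta\sum_i\gamma_iB_i$. Completing the square,
$$\begin{aligned}\mathcal E&=\sum_i\Big(\langle\xi_i+\beta\gamma_i(w-u),B_i\rangle+\frac\beta2\|B_i\|^2\Big)\\&\ge-\frac1{2\beta}\sum_i\|\xi_i+\beta\gamma_i(w-u)\|^2\\&\ge-\frac n\beta\|s-\mathbf F(u)\|_n^2-\frac{n\beta}{12}\|w-u\|^2.\end{aligned}$$

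Put $\rho=(\kappa/n+\sqrt\kappa)/m\le1/48$. Substituting into (8) and using $\beta=\sqrt{\ell\mu}$, we obtain for every $u\in\mathcal Z$
$$\langle F(u),w^+-u\rangle+\frac1{2\ell}\|s^+-\mathbf F(u)\|_n^2\le\rho\Big(\mu\|w-u\|^2+\frac1\ell\|s-\mathbf F(u)\|_n^2\Big).\tag{9}$$

**Contraction.** Choose $u=(w^++z^*)/2$, and set
$$a=\langle F(u)-F(z^*),u-z^*\rangle,\qquad b=\frac1\ell\|s^+-\mathbf F(u)\|_n^2.$$
Since $w^+-u=u-z^*$ and $\langle F(z^*),u-z^*\rangle\ge0$, we have $a\le\langle F(u),w^+-u\rangle$. Strong monotonicity of $F$ and cocoercivity of the components give
$$\mu\|u-z^*\|^2\le a,\qquad\frac1\ell\|\mathbf F(u)-\mathbf F(z^*)\|_n^2\le a.$$
Hence (9) implies $a+b/2\le\rho(2\Psi(w,s)+4a)$, and so $a+b\le4\rho\Psi(w,s)$. Finally,
$$\Psi(w^+,s^+)\le4a+(2b+2a)\le24\rho\,\Psi(w,s)\le\tfrac12\Psi(w,s).$$

The epoch uses $mn\le49(\kappa+n\sqrt\kappa)$ queries. The last claim follows from $\Psi(w_0,\mathbf F(w_0))\le(\mu+\ell)\|w_0-z^*\|^2$. □

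### Proof of Theorem 3.3

The upper bound follows from Theorem 3.2, since $\log((1+\kappa)/\epsilon)=O(\log(1/\epsilon))$.

For the lower bound, take $w_0=0$, $\nu=17/\kappa$, $h_0=\frac\nu2(\|x\|^2-\|y\|^2)$, and balls of radius $\sqrt N$. We use two chains. After rescaling with $\lambda=\ell/17$, both give admissible instances. We first compute their saddle points at $\delta=0$.

- For chain (7), with weights at most $2$, define $\vartheta>0$ by $2\cosh\vartheta=2+\nu$, so that $\vartheta\le\sqrt\nu$. The sequence
$$y_j=\frac{\cosh(\vartheta(N+\frac12-j))}{\cosh(\vartheta(N+\frac12))}$$
decreases on $0\le j\le N$ and solves $y_{j-1}-(2+\nu)y_j+y_{j+1}=0$ with $y_0=1$ and $y_{N+1}=y_N$. With $x=0$, it is therefore the saddle point. Put $\omega=\sqrt\nu$.
- For the chain of Lemma 3.1, with weights $1$, the regularizer on the chain coordinates is $\frac\nu2\sum_ja_jb_j$. The gradient vanishes at $x_j=y_j=(1+\nu/2)^{-j}$. Put $\omega=\nu$.

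In both cases $1/\kappa\le\omega\le1$, $\|z^*\|^2\le2N$, and $y_N^*\ge e^{-\omega N}$.

As $\delta\to0$, the objectives converge uniformly on the domain, at a rate independent of $d$. Their saddle points converge too, because $\operatorname{gap}_f(z)\ge\frac\nu2\|z-z^*\|^2$. So for small $\delta$, every $z\in U_{N-1}$ satisfies
$$\|z-z^*\|^2>\frac{e^{-2\omega N}}{4N}\|z^*\|^2.$$

Choose $N=\lfloor\log(1/\epsilon)/(4\omega)\rfloor\ge1$. The factor on the right is at least $\sqrt\epsilon/(\kappa\log(1/\epsilon))$, which is at least $\epsilon$ when $\epsilon\le c\kappa^{-4}$.

Lemma 2.1(a) applied to the first chain gives $\Omega(n\sqrt\kappa\log(1/\epsilon))$. Lemma 2.1(b) applied to the second, with $K=N$ and $J=\emptyset$, gives $\Omega(\kappa\log(1/\epsilon))$. □

### Proof of Corollary 3.1

We use the following result from [1, Theorem 3.1 and inequality (25) in its proof]. For convex-concave $f$, the Catalyst outer loop produces centers $\bar y_t$ and subproblems $\tilde f_t=f-\frac\tau2\|y-\bar y_t\|^2$. Suppose the returned points $(x_t,y_t)\in\mathcal Z$ satisfy
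$$f(x_t,y_t)-\min_{x\in\mathcal X}f(x,y_t)\le\eta,\qquad\max_{y\in\mathcal Y}\langle\nabla_y\tilde f_t(x_t,y_t),y-y_t\rangle\le\eta.\tag{10}$$
Then the output after $T$ steps has gap at most
$$\alpha_T^2\Big(\frac\tau2D^2+2\sum_{t=1}^T\frac\eta{\alpha_t^2}\Big),$$
where the $\alpha_t$ are decreasing and $\alpha_T\le2/(T+1)$. This bound is at most $2\tau D^2/T^2+2T\eta$. So $T=\lceil2D\sqrt{\tau/\epsilon}\rceil$ and $\eta=\epsilon/(4T)$ suffice.

Let $\tau\le\mu$. The subproblem has $2\ell$-cocoercive components and is $\tau$-strongly convex-concave. Let $\tilde F$ be its operator, let $z\in\mathcal Z$ be within distance $r$ of its saddle point, and put
$$z^+=\mathcal P_{\mathcal Z}\big(z-\tilde F(z)/(2\ell)\big).$$
This map is nonexpansive and fixes the saddle point, so $\|z^+-z\|\le2r$. For all $u\in\mathcal Z$,
$$\langle\tilde F(z^+),z^+-u\rangle\le\langle\tilde F(z^+)-\tilde F(z)+2\ell(z-z^+),z^+-u\rangle\le8\ell r\operatorname{diam}\mathcal Z.$$
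Varying one block of $u$ at a time, and using convexity in $x$, gives (10) at $z^+$ once $r\le\eta/(8\ell\operatorname{diam}\mathcal Z)$.

**Deterministic setting.** Take $\tau=\mu$. By Theorem 3.2, each subproblem costs $\tilde O(\kappa+n\sqrt\kappa)$ queries. Multiplying by $T=O(D\sqrt{\mu/\epsilon})$ gives $\tilde O((\sqrt\kappa+n)H)$.

**Randomized setting.** We recall the known inner rate [18] in a form that allows constraints. In the setting of Theorem 3.2, draw $i$ uniformly and set
$$z^+=\mathcal P_{\mathcal Z}\big(z-\zeta(F_i(z)-F_i(w)+F(w))\big),\qquad\zeta=\frac1{6\ell}.$$
Set $w^+=z$ with probability $1/n$, and $w^+=w$ otherwise. With $a=\langle F(z)-F(z^*),z-z^*\rangle$ and $V=\|\mathbf F(w)-\mathbf F(z^*)\|_n^2$,
$$\mathbb E\|z^+-z^*\|^2\le\|z-z^*\|^2-2\zeta a+2\zeta^2(\ell a+V),\qquad\mathbb EV^+\le\Big(1-\frac1n\Big)V+\frac{\ell a}n.$$
So $\|z-z^*\|^2+4n\zeta^2V$ contracts in expectation by the factor $1-\min\{\frac1{6\kappa},\frac1{2n}\}$, at $O(1)$ expected queries per step.

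Take $\tau=\min\{\mu,\ell/n\}$. By Markov's inequality, $\tilde O(\ell/\tau)$ expected queries give (10) with failure probability at most $1/(10T)$. Stop the whole run at ten times its expected cost. It succeeds with probability at least $4/5$, using
$$\tilde O(T\ell/\tau)=\tilde O\big(n+\kappa+(\sqrt n+\sqrt\kappa)H\big)$$
queries. Finally, $\kappa\le\sqrt\kappa H$ because $\epsilon\le\mu D^2$. □

## C Proofs for Section 4

### Proof of Theorem 4.1

**Construction.** Let $W=2$ in part (a) and $W=n$ in part (b). Fix integers $S\ge1$ and $m\ge2$, and put $\delta=1/(8(m+1))$.

Choose a nondecreasing $C^2$ function $\theta$ with $\theta=0$ on $(-\infty,\frac14]$, $\theta=1$ on $[\frac34,\infty)$, and $\theta'\le4$. Let
$$\Phi(t)=\int_0^t\theta\big(4s-\tfrac14\big)\,ds.$$
Then $\Phi=0$ on $(-\infty,\frac18]$, $\Phi'=1$ on $[\frac14,\infty)$, and $\theta'\le4\Phi'$.

Each layer is one coordinate, in the order
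$$y_{1,1},\dots,y_{1,m},\,x_1,\ y_{2,1},\dots,y_{2,m},\,x_2,\ \dots,\ x_S.$$
Thus $N=S(m+1)$. Write $w_{k,j}=y_{k,j}/\sqrt{Wm}$ and $x_0=1$. Stage $k$ has the following $m+1$ links, in order:
$$\begin{aligned}\text{entry:}\quad&-[\theta(x_{k-1})-\theta(x_k)-w_{k,1}],\\ \text{inner:}\quad&-m\,[w_{k,j-1}-w_{k,j}],\qquad j=2,\dots,m,\\ \text{exit:}\quad&-[w_{k,m}+x_k]-9\Phi(x_k)+\theta(x_k)(1-x_{k-1}).\end{aligned}$$
Take $h_0=0$ and
$$\mathcal X=\{x\in[0,1]^d:\|x\|_1\le S\},\qquad\mathcal Y=\{y\in\mathbb R^d:y\ge0,\ \|y\|\le m\sqrt W\}.$$
These sets are bounded independently of $d$.

Every link after the first vanishes when its own layer and the preceding one are below $\delta$ in absolute value. The only dependence of a link on a later layer is through $\theta(x_k)$ in the entry link, and this term is zero when $|x_k|<\delta$. So the links form a $\delta$-chain.

**Weak cocoercivity.** Each entry or exit hinge has the form $-[\psi(x)+\langle v,y\rangle]$ with $\|v\|\le1$. Its operator is $F=(-p\nabla\psi,pv)$, where $p=(\psi(x)+\langle v,y\rangle-2\delta)_+$.

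Mark values at a second point with primes, and restrict all vectors to the coordinates of this hinge. Since $t\mapsto t_+$ is nondecreasing and $1$-Lipschitz,
$$(p-p')^2\le(p-p')\big(\psi-\psi'+\langle v,y-y'\rangle\big).$$
Young's inequality then gives
$$(p-p')^2\le(\psi-\psi')^2+2\langle F^y(z)-F^y(z'),y-y'\rangle.\tag{11}$$

For an exit hinge, $\psi$ is linear. For an entry hinge, $\nabla\psi$ is bounded and Lipschitz, and $0\le p\le1$ on $\mathcal Z$. So for an absolute constant $C$,
$$(\psi-\psi')^2\le C\|x-x'\|^2,\qquad\|F(z)-F(z')\|^2\le(C+1)\big((p-p')^2+\|x-x'\|^2\big).$$
Together with (11), these give (2) with constant $C+1$.

The purely primal part of an exit link has a Lipschitz gradient on $\mathcal X$, so it also satisfies (2) with an absolute constant. An inner link with weight at most $W$ is a $2$-cocoercive function of $y$ alone, so it satisfies (2) with constant $1$.

Entry and exit links will have weight at most $2$. Split each of these two families by the parity of $k$, and split the inner links by the parity of $j$. Within each of the six groups, the links use disjoint coordinates. Hence every component is $(L_0/2)$-weakly cocoercive for an absolute constant $L_0\ge1$. It is therefore $L_0$-smooth and $L_0$-weakly cocoercive.

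**Initial gap.** We have $g(0)\le0$. For $x\in\mathcal X$, also $g(x)\ge f(x,0)\ge-S(\frac12+\frac12+9)$. So the initial gap is at most $10S$.

**A descent coordinate.** Put $x_{S+1}=0$. On $\mathcal Z$, the only positive contributions to $\partial f/\partial x_k$ come from $\theta(x_k)$ in the entry and exit links of stage $k$. Each is at most $\theta'(x_k)\le4\Phi'(x_k)$. Therefore
$$\frac{\partial f}{\partial x_k}\le-\Phi'(x_k)-\theta(x_{k+1})-(w_{k,m}+x_k-2\delta)_+.\tag{12}$$

*Claim.* If $x\in\mathcal X$ and $x_S<1$, then there is $k$ with $x_k<1$ such that $\partial f/\partial x_k\le-\frac14$ at every maximizer of $f(x,\cdot)$.

If some $x_k$ lies in $[\frac14,1)$, the first term of (12) proves the claim. If $x_k<\frac14$ and $x_{k+1}=1$ for some $k$, the second term does. Otherwise, for some $k\le S$,
$$x_1=\dots=x_{k-1}=1,\qquad x_k,\dots,x_S<\tfrac14.$$
Then $\theta(x_{l-1})-\theta(x_l)$ equals $1$ for $l=k$ and $0$ for all other $l$. In each stage $l\ne k$, the choice $w_{l,\cdot}=0$ maximizes every link over $w\ge0$.

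In stage $k$, dropping the stage index, we minimize the convex function
$$[1-w_1]+m\sum_{j=2}^m[w_{j-1}-w_j]+[w_m+x_k].$$
Its gradient vanishes when
$$1-w_1-2\delta=m(w_{j-1}-w_j-2\delta)=w_m+x_k-2\delta=p\qquad(2\le j\le m).$$
These equations are consistent for
$$p=\frac{1+x_k-2(m+1)\delta}{3-1/m}\ge\frac14.$$
The solution has $1>w_1>\dots>w_m=p+2\delta-x_k>0$. The resulting dual point has norm at most $m\sqrt W$, so it is feasible and maximizes $f(x,\cdot)$.

Every other maximizer has the same $w_{k,m}$. Indeed, $[\cdot]$ is strictly convex near $p+2\delta$, so otherwise the midpoint of the two maximizers would be strictly better. The last term of (12) is thus $-p\le-\frac14$ at every maximizer, which proves the claim.

**Nonstationarity.** Let $x\in\mathcal X$ have $x_S<\delta$, and suppose that $2L_0\|x-\hat x\|\le\frac16$, where $\hat x$ is defined with $\ell=L_0$. Then $\hat x_S<1$. Take $k$ from the claim at $\hat x$, and let $\mathbf e$ be the unit vector at the position of $x_k$.

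If $\|\hat x\|_1<S$, then $v=\mathbf e$ is a feasible direction. Otherwise, since the chain coordinates sum to less than $S$, some position outside the chain is positive. If $\mathbf e'$ is its unit vector, then $v=\mathbf e-\mathbf e'$ is feasible.

In either case $\|v\|\le\sqrt2$, and Danskin's theorem gives $g'(\hat x;v)\le-\frac14$. But optimality of $\hat x$ gives
$$g'(\hat x;v)\ge-2L_0\|x-\hat x\|\,\|v\|\ge-\frac{\sqrt2}6>-\frac14,$$
a contradiction. So every such $x$ has stationarity measure greater than $\frac16$.

**Scaling.** Rescale with $\lambda=\ell/L_0$ and $\sigma=6\epsilon/\lambda$, and choose
$$S=\Big\lfloor\frac{\ell\Delta}{360L_0\epsilon^2}\Big\rfloor,\qquad m=\Big\lfloor\frac{\ell D}{12L_0\epsilon\sqrt W}\Big\rfloor.$$
The accuracy conditions ensure $S\ge1$ and $m\ge2$. The initial gap is at most $10S\lambda\sigma^2\le\Delta$, and the dual diameter is at most $2\sigma m\sqrt W\le D$. Thus Assumption 2 holds, and no feasible point of the rescaled set $U_{N-1}$ is $\epsilon$-stationary.

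For part (a), Lemma 2.1(a) shows that more than $nS(m+1)/2=\Omega(n\ell^2D\Delta/\epsilon^3)$ queries are needed.

For part (b), apply Lemma 2.1(b) with $K=N$ and $J$ the set of inner links. At least $nS(m-1)/16=\Omega(\sqrt n\,\ell^2D\Delta/\epsilon^3)$ queries are needed. □

### Proof of Corollary 4.1

Set $\bar\epsilon=\epsilon^2/(32\ell)$, $T=\lceil\Delta/\bar\epsilon\rceil$ and $x^0=0$. For $0\le t<T$, obtain $x^{t+1}$ by solving the minimax problem for $f+\ell\|x-x^t\|^2$ to gap $\bar\epsilon$.

This problem has $3\ell$-cocoercive components and is $\ell$-strongly convex in $x$. By Corollary 3.1, it costs $\tilde O(n\ell D/\epsilon)$ deterministic queries or $\tilde O(n+\sqrt n\,\ell D/\epsilon)$ randomized queries. In the range of part (b), the term $n$ is dominated. In the randomized case, divide a failure probability of $1/10$ among all inner solves, and cap the total cost at ten times its expectation.

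The gap bound and strong convexity give
$$g(x^{t+1})+\ell\|x^{t+1}-x^t\|^2\le g(x^t)+\bar\epsilon,\qquad\frac\ell2\|x^{t+1}-\hat x^t\|^2\le\bar\epsilon.$$
Output the $x^t$ that minimizes $\|x^{t+1}-x^t\|$. Summing the first inequality shows that this distance is at most $\sqrt{2\bar\epsilon/\ell}$. Hence
$$2\ell\|x^t-\hat x^t\|\le4\ell\sqrt{2\bar\epsilon/\ell}=\epsilon.$$
Multiplying the cost of one step by $T=O(\ell\Delta/\epsilon^2)$ gives both bounds. □
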